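# Safe Sequential Exploration and Exploitation: A Short Pathwise Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**—A robot that learns its dynamics during operation needs a safety guarantee covering a mission of unknown length. Lew, Sharma, Harrison, Bylard, and Pavone gave such a guarantee for their exploration-exploitation algorithm SEELS. In this work, we give a short, self-contained proof of their theorem, with the same confidence sets and the same failure probability. The probabilistic part applies Markov's inequality to the posterior density of a learner that observes only noise. One deterministic induction then yields feasibility, safe exploration, and safe arrival together. No martingale theorem or self-normalized bound is quoted. The original proof uses two hypotheses in a stronger form than its main text states. We make both explicit and show by scalar examples that the weaker forms do not suffice.

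## I. Introduction

A robot with poorly known dynamics may have to experiment before it can perform its task, and the experiments must themselves be safe. The SEELS algorithm of Lew et al. [1] keeps confidence ellipsoids for the last layer of a learned model and executes only plans that are safe for every model in them. The main theorem of that work [1, Theorem 2] asserts that, with probability at least $1-\delta$, exploration stays feasible and safe, and the goal is reached safely once a plan to it exists.

The original proof has three layers. It imports the self-normalized martingale bound of [2], converts it into confidence sets by a duality argument, and then treats feasibility and safety by two separate calculations with conditional probabilities. The first of these is a backward induction over a random number of phases.

**Contributions:** We prove the theorem from first principles and with its original constants.

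- *Adaptation:* We read the confidence radius off the value of a normal density at the origin. The only tools are the tower property, Tonelli's theorem, and the inequalities of Markov and Boole.
- *Safety:* We replace both conditional-probability calculations by one forward induction on a fixed event. The induction also resolves a circularity: the model is assumed exact only on the constraint set, so valid confidence sets require past safety, while safety requires valid confidence sets.
- *Hypotheses:* We use the conditional noise assumption from the appendix of [1]. For feasibility with a positive horizon, and for nothing else, we read the invariance assumption as the proof in [1] does. We show that the corresponding claims are false without these readings.

**Organization:** Section II reviews earlier proofs and Section III states the problem. Sections IV and V give the adaptation and safety guarantees, with theorems numbered as in [1]. Section VI presents the examples and Section VII concludes. The whole proof consists of Section V-C and the Appendix.

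**Notation:** For a positive definite matrix $A$, we write $\|v\|_A^2=v^\top Av$, and $\bar\lambda(A)$, $\underline\lambda(A)$ for its largest and smallest eigenvalues. The $p$-quantile of the chi-squared law with $d$ degrees of freedom is $\chi_d^2(p)$, and $s\wedge t=\min(s,t)$.

## II. Related Work

**Time-uniform confidence sets** for least squares rest on the method of mixtures [3], [4], in the form given by Abbasi-Yadkori, Pál, and Szepesvári [2]. The shortest treatments we know [5, Ch. 20], [6, Sec. 4] build exponential supermartingales, show that their Gaussian mixture is again a supermartingale, evaluate it, and quote Ville's inequality [7]. Simpson et al. [8] combine a one-step Gaussian lemma with the same inequality. Waudby-Smith and Ramdas [9] express such mixtures as ratios of prior to posterior densities; see [10], [11] for regression.

Our probabilistic step belongs to this family, and we claim no new concentration technique. We apply the density ratio of [9] to the noise alone. We stop at the first failure as in [2], but truncate at a fixed time, as in the usual proof of Ville's inequality. Since we stop before integrating, we need no mixture-supermartingale lemma, convergence theorem, or maximal inequality. The saving over [5], [6] in this step is modest. The larger saving is in the control argument.

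**Safe learning-based control** is often analyzed by induction on the event that the model is calibrated. We take this idea, and the use of a backup controller, from Koller et al. [12]. Later schemes obtain recursive feasibility from nested confidence sets [13], [14]. These works concern other algorithms, and we know of no other proof of [1, Theorem 2].

## III. Problem Formulation

Consider the system
$$
x_{t+1}=h(x_t,u_t)+g(x_t,u_t,\xi)+\epsilon_t, \tag{1}
$$
with $x_t\in\mathbb R^n$ and $u_t\in\mathbb R^m$. The map $h$ is known, $g$ is unknown, and the parameter $\xi$ is drawn once at the start. The safe set is $\mathcal X_{\rm free}=\mathcal X\setminus\mathcal X_{\rm obs}$, the goal is $\mathcal X_{\rm goal}\subseteq\mathcal X_{\rm free}$, and the input set is $\mathcal U$. Given $\delta\in(0,1)$, the aim is to finish at a time $T$, not known in advance, such that
$$
\mathbb P\big(x_t\in\mathcal X_{\rm free}\ \forall t\le T,\ \ u_t\in\mathcal U\ \forall t<T,\ \ x_T\in\mathcal X_{\rm goal}\big)\ge1-\delta. \tag{2}
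$$

The learner has feature maps $\phi_i:\mathbb R^n\times\mathbb R^m\to\mathbb R^d$, $i=1,\dots,n$, and we write $\phi_{i,t}=\phi_i(x_t,u_t)$. All maps and input selections are measurable. The disturbances lie in a bounded set $\mathcal E=\prod_i\mathcal E_i$ and are conditionally subgaussian with constants $\sigma_i>0$:
$$
\mathbb E\big[\exp(\lambda\epsilon_{i,t}-\lambda^2\sigma_i^2/2)\mid\mathcal F_{i,t}\big]\le1\qquad\forall\lambda\in\mathbb R. \tag{3}
$$
Here $\mathcal F_{i,t}$ is generated by $\phi_{i,0},\dots,\phi_{i,t}$ and $\epsilon_{i,0},\dots,\epsilon_{i,t-1}$. As usual, (3) extends to $\mathcal F_{i,t}$-measurable $\lambda$, which the conditioning holds fixed.

Condition (3) is the one used in the appendix of [1]. The main text of [1] asks only for uncorrelated subgaussian noise, which is insufficient (Section VI-B).

**Assumption 1 (A1).** There are a set $\mathcal X_0\subseteq\mathcal X_{\rm free}$ containing $x_0$ and a controller $\pi:\mathcal X_0\to\mathcal U$ such that $h(x,\pi(x))+g(x,\pi(x),\xi)+\epsilon\in\mathcal X_0$ for all $x\in\mathcal X_0$, $\epsilon\in\mathcal E$, and $\xi$.

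## IV. Last-Layer Learning & Adaptation Guarantees

### A. Bayesian last-layer model

The component $g_i$ is modeled as $\theta_i^\top\phi_i$. Offline training supplies a fixed prior mean $\bar\theta_{i,0}$ and a fixed positive definite matrix $\Lambda_{i,0}$. With $y_{i,s}=x_{i,s+1}-h_i(x_s,u_s)$, the online update is
$$
\Lambda_{i,t}=\Lambda_{i,0}+\sum_{s<t}\phi_{i,s}\phi_{i,s}^\top,\qquad
\Lambda_{i,t}\bar\theta_{i,t}=\Lambda_{i,0}\bar\theta_{i,0}+\sum_{s<t}y_{i,s}\phi_{i,s}. \tag{4}
$$

### B. Confidence sets

Let $\delta_i=\delta/(2n)$ and $c=\chi_d^2(1-\delta_i)$. The next two assumptions are those of [1].

**Assumption 2 (Capacity, A2).** For each $\xi$ and $i$, some $\theta_i^*=\theta_i^*(\xi)\in\mathbb R^d$ satisfies $g_i(\cdot,\cdot,\xi)=\theta_i^{*\top}\phi_i$ on $\mathcal X\times\mathcal U$.

**Assumption 3 (Calibration, A3).** For each $i$, the inequality $\|\theta_i^*-\bar\theta_{i,0}\|_{\Lambda_{i,0}}^2\le\sigma_i^2c$ holds with probability at least $1-\delta_i$.

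The confidence sets of [1] are
$$
\mathcal C_{i,t}=\{\theta_i:\|\theta_i-\bar\theta_{i,t}\|_{\Lambda_{i,t}}\le\beta_{i,t}\},\qquad
\beta_{i,t}=\sigma_i\big(\sqrt{a_{i,t}}+\sqrt{\rho_{i,t}\,c}\big),
$$
where
$$
a_{i,t}=2\log\left(\frac1{\delta_i}\frac{\det(\Lambda_{i,t})^{1/2}}{\det(\Lambda_{i,0})^{1/2}}\right),\qquad
\rho_{i,t}=\frac{\bar\lambda(\Lambda_{i,0})}{\underline\lambda(\Lambda_{i,t})}.
$$
We write $\mathcal C_t=\prod_i\mathcal C_{i,t}$ and $\theta^*=(\theta_1^*,\dots,\theta_n^*)$.

**Theorem 1 (Coverage at all times).** *Assume (3), A2, and A3, and fix $i$. With probability at least $1-2\delta_i$, the following implication holds for every $t\ge0$:*
$$
(x_s,u_s)\in\mathcal X\times\mathcal U\ \ \forall s<t\quad\Longrightarrow\quad\theta_i^*\in\mathcal C_{i,t}. \tag{5}
$$

The proof is in the Appendix. The premise of (5) is implicit in [1, Theorem 1], whose proof applies A2 at every data point.

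The idea is to follow an auxiliary learner that has prior mean zero and observes only the noise. Its posterior density at zero is unlikely ever to fall below $\delta_i$ times its initial value, which gives the term $\sqrt{a_{i,t}}$. Applying the density ratio to the actual learner, as in [11], would give the radius $\sigma_i\sqrt{a_{i,t}+c}$. That radius can exceed $\beta_{i,t}$ when $\rho_{i,t}$ is small, so it would not certify the sets that SEELS uses.

## V. Sequential Exploration and Exploitation

### A. Robust plans

Let $f_i(x,u,\theta,w)=h_i(x,u)+\theta_i^\top\phi_i(x,u)+w_i$. A *plan* of horizon $N$ at time $t$ is a sequence $u_t,\dots,u_{t+N-1}\in\mathcal U$. Its *model trajectories* are the sequences
$$
z_0=x_t,\qquad z_{k+1}=f(z_k,u_{t+k},\theta,w_k),\quad 0\le k<N, \tag{6}
$$
with $\theta\in\mathcal C_t$ fixed along the trajectory and each $w_k\in\mathcal E$. The possible values of $z_k$ form the reachable sets of [1].

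A plan is feasible for Reach-OCP$(N)$ if all its model trajectories satisfy $z_1,\dots,z_N\in\mathcal X_{\rm free}$ and $z_N\in\mathcal X_{\rm goal}$. Feasibility for Explore-OCP$(N)$ is defined in the same way, with $z_N\in\mathcal X_0$. The costs of the two problems play no role below.

### B. The algorithm

SEELS runs in phases until the goal is reached. If Reach-OCP is feasible for one of the horizons searched, it executes a solution and stops. Otherwise it executes a solution of Explore-OCP, updates the model by (4), and begins a new phase. The case where neither search succeeds is left unspecified in [1]. In that case, we let the phase consist of one step of $\pi$.

The proof in [1] invokes A1 to assert that $\pi(x_t)$ is feasible for Explore-OCP$(1)$ whenever $x_t\in\mathcal X_0$. This applies A1 to the planner's models as well as to the true system, so we record it separately.

**(A1′)** If a phase starts at $x_t\in\mathcal X_0$, then $f(x_t,\pi(x_t),\theta,w)\in\mathcal X_0$ for all $\theta\in\mathcal C_t$ and $w\in\mathcal E$.

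### C. Safety and feasibility guarantees

**Theorem 2 (Recursive feasibility and safety).** *Control (1) with SEELS, and assume (3) and A1–A3. With probability at least $1-\delta$, the following statements hold together.*

1. *Every phase starts in $\mathcal X_0$ and admits a horizon $N_e$ for which Explore-OCP$(N_e)$ is feasible. The trivial horizon $N_e=0$ always qualifies, and under A1′ so does $N_e=1$.*
2. *Every exploration phase keeps the state in $\mathcal X_{\rm free}$ and the input in $\mathcal U$, and ends in $\mathcal X_0$. There may be infinitely many such phases.*
3. *If Reach-OCP becomes feasible, the entire trajectory satisfies the constraints and ends in $\mathcal X_{\rm goal}$.*

*In particular, (2) holds if Reach-OCP almost surely becomes feasible.*

*Proof.* By Theorem 1 and Boole's inequality, (5) holds for all $i$ and $t$ with probability at least $1-\sum_i2\delta_i=1-\delta$. Fix such an outcome. We show by induction that the starting time $t$ of every phase satisfies
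$$
x_t\in\mathcal X_0,\qquad (x_s,u_s)\in\mathcal X_{\rm free}\times\mathcal U\quad\forall s<t. \tag{7}
$$
By A1, this holds at $t=0$ and is preserved by a step of $\pi$.

*Safety:* Suppose that (7) holds and a feasible plan is executed from time $t$. By (5), $\theta^*\in\mathcal C_t$. Thus the sequence (6) with $\theta=\theta^*$ and $w_k=\epsilon_{t+k}$ is a model trajectory, so it stays in $\mathcal X_{\rm free}$ and ends in the target set of the plan. Since it stays in $\mathcal X$, A2 shows that it solves (1), and hence $z_k=x_{t+k}$ for $0\le k\le N$. An exploration plan therefore gives (7) at time $t+N$, and a reaching plan ends safely in $\mathcal X_{\rm goal}$. This completes the induction and proves statements 2 and 3.

*Feasibility:* Explore-OCP$(0)$ requires only $x_t\in\mathcal X_0$, which is part of (7). Under A1′, the input $\pi(x_t)$ is then feasible for Explore-OCP$(1)$, since $\mathcal X_0\subseteq\mathcal X_{\rm free}$. ∎

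### D. Practical considerations

Condition A1′ involves sets computed online, but a small change to the planner allows it to be checked offline. Let $\Theta$ be the product of the prior ellipsoids in A3, and suppose that $\pi$ keeps $\mathcal X_0$ robustly invariant for every model $\theta\in\Theta$. In the spirit of [13], [14], plan with $\mathcal C_t\cap\Theta$ in place of $\mathcal C_t$. Then A1′ holds for these sets. The events constructed in the Appendix already ensure $\theta^*\in\Theta$, so Theorem 2 holds with the same proof and the same $\delta$.

## VI. Examples

Both examples use the scalar system $x_{t+1}=u_t+\epsilon_t$ with $x_0=0$, $h(x,u)=u$, and $g=0$. We take $\phi\equiv1$, $\theta^*=\bar\theta_0=0$, $\Lambda_0=\sigma=1$, $\pi\equiv0$, and $\delta=0.01$. The sets are
$$
\mathcal X=[-30,30],\quad \mathcal X_{\rm obs}=[18,19],\quad \mathcal X_{\rm goal}=[19.1,30],\quad \mathcal U=\{0,20\},\quad \mathcal E=[-1,1].
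$$
Then A2 and A3 hold, and
$$
\beta_t=\sqrt{2\log\big(200\sqrt{t+1}\big)}+\sqrt{\chi_1^2(0.995)/(t+1)}.
$$
Since $\chi_1^2(0.995)\approx7.88$, we have $6<\beta_0<7$ and $\beta_{31}<4.3$. At time $0$, each reachable set after one or more steps is an interval of length $2+2\beta_0>14$, so Reach-OCP is infeasible.

### A. Invariance for the true system is not enough

Let the disturbances be independent uniform signs, and let $\mathcal X_0=[-1,1]$. Then (3) and A1 hold. No interval of length greater than $14$ fits in $\mathcal X_0$, so Explore-OCP$(N)$ is infeasible in the first phase for every $N\ge1$. Feasibility with a positive horizon therefore does not follow from A1–A3 alone.

### B. Uncorrelated disturbances are not enough

Let $\mathcal X_0=[-10,10]$, so that A1 holds. Fix the exploration horizon at $31$ and the reaching horizon at $1$. Take independent uniform signs $b_0,b_1,\dots$, and let $\epsilon_t$ be the product of those $b_j$ for which $2^j$ occurs in the binary expansion of $t+1$. These disturbances are pairwise independent uniform signs. They are therefore bounded, uncorrelated, and $1$-subgaussian.

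In the first phase, the only feasible exploration plan is the zero sequence. With probability $1/64$, we have $b_0=\dots=b_4=1$ and $b_5=-1$, so that $\epsilon_0=\dots=\epsilon_{30}=1$ and $\epsilon_{31}=-1$. On this event, $\bar\theta_{31}=31/32$ and $\Lambda_{31}=32$, which gives $\mathcal C_{31}\subseteq[0.2,1.8]$.

The input $u_{31}=20$ is then the unique feasible plan for Reach-OCP$(1)$, with reachable set inside $[19.2,22.8]$. However, the true next state is $x_{32}=19\in\mathcal X_{\rm obs}$. Statement 3 thus fails with probability at least $1/64>\delta$.

## VII. Conclusion

The guarantee for SEELS follows from one estimate on a normal density and one induction along the realized trajectory. The argument keeps the constants of [1] and shows where each hypothesis enters.

*Future work.* Like the original theorem, ours assumes exact reachable sets and does not show that Reach-OCP becomes feasible. It would be useful to extend the induction to sampled reachable sets, and to combine it with bounds on exploration time such as those in [13], [14].

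## Appendix: Proof of Theorem 1

We drop the index $i$ everywhere except in $\delta_i$.

*The noise:* Let $S_t=\sum_{s<t}\epsilon_s\phi_s$, and let $p_t$ be the density of $\mathcal N(\Lambda_t^{-1}S_t,\ \sigma^2\Lambda_t^{-1})$. The formula for a normal density gives
$$
\frac{p_t(v)}{p_t(0)}=\exp\left(\frac{v^\top S_t-\frac12\|v\|_{\Lambda_t}^2}{\sigma^2}\right),\qquad
\frac{p_t(0)}{p_0(0)}=\frac{\det(\Lambda_t)^{1/2}}{\det(\Lambda_0)^{1/2}}\exp\left(-\frac{\|S_t\|_{\Lambda_t^{-1}}^2}{2\sigma^2}\right). \tag{8}
$$
Let $\tau\le\infty$ be the first time at which $p_t(0)<\delta_i\,p_0(0)$, and set $r_t(v)=p_{t\wedge\tau}(v)/p_{t\wedge\tau}(0)$. By the first identity in (8),
$$
r_{t+1}(v)=r_t(v)\exp(\lambda_t\epsilon_t-\lambda_t^2\sigma^2/2),\qquad \lambda_t=\mathbf 1\{t<\tau\}\,v^\top\phi_t/\sigma^2.
$$
Both $r_t(v)$ and $\lambda_t$ are $\mathcal F_t$-measurable, so (3) and the tower property give $\mathbb E\,r_t(v)\le r_0(v)$. Since a density integrates to one, Markov's inequality and Tonelli's theorem yield
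$$
\frac{\mathbb P(\tau\le t)}{\delta_i\,p_0(0)}\le\mathbb E\left[\frac1{p_{t\wedge\tau}(0)}\right]=\int\mathbb E\,r_t(v)\,dv\le\int r_0(v)\,dv=\frac1{p_0(0)}.
$$
This holds for every $t$, so $\mathbb P(\tau<\infty)\le\delta_i$. Put $e=\bar\theta_0-\theta^*$. By the second identity in (8), A3, and Boole's inequality, with probability at least $1-2\delta_i$ we have
$$
\|S_t\|_{\Lambda_t^{-1}}^2\le\sigma^2a_t\quad\forall t\ge0,\qquad\text{and}\qquad\|e\|_{\Lambda_0}^2\le\sigma^2c. \tag{9}
$$

*The estimate:* Suppose that (9) and the premise of (5) hold. By A2, $y_s=\phi_s^\top\theta^*+\epsilon_s$ for all $s<t$, so (4) becomes $\Lambda_t(\bar\theta_t-\theta^*)=S_t+\Lambda_0e$. Moreover, $\|\Lambda_0e\|_{\Lambda_t^{-1}}^2\le e^\top\Lambda_0^2e/\underline\lambda(\Lambda_t)\le\rho_t\|e\|_{\Lambda_0}^2$. The triangle inequality now gives
$$
\|\bar\theta_t-\theta^*\|_{\Lambda_t}=\|S_t+\Lambda_0e\|_{\Lambda_t^{-1}}\le\sigma\sqrt{a_t}+\sigma\sqrt{\rho_t\,c}=\beta_t. \qquad\blacksquare
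$$
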